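# EXACT FINITE-QUERY COMPILATION OF TIED KV CACHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cache compilation replaces a key value (KV) cache by synthetic slots that return the same attention outputs on $n$ protected queries. For linearly independent queries, $n$ slots suffice at every prefix length, because values can be chosen first and keys solved afterwards. We ask what the count becomes when one stored vector serves as both key and value. The outputs then constrain the cross-entropies between attention distributions, and the slot count becomes an alphabet size. One query has a closed-form count, of order $L^{1-\pi}\log L$ for a diffuse $L$-slot prefix beside one unchanged token with attention share $\pi$. Two queries can make an entire cache of any length incompressible. For $n$ independent queries with disjoint value rays, explicit two-query inequalities define an integer $\Gamma$, and the minimum count lies between $\Gamma$ and $\Gamma+2n+1$. A determinant condition lowers the additive term to $n+1$, which is sharp up to three slots. Under the same conditions, a per-slot bias lowers the whole count to $n+1$, and this is optimal for $n\ge5$. Two generic key-only coordinates restore the count $n$, whereas one leaves it unbounded.

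## 1 INTRODUCTION

A KV cache can be reduced by storing fewer slots or narrower slots. Anonymous (2026) studies the first option under an exactness requirement. Under rank conditions, a group of $k$ entries needs exactly $\min(k,n)$ synthetic slots to preserve $n$ protected queries, and a whole prefix compiles to $n$ slots. Several architectures take the second option by deriving the key from the stored value, either completely (Kayyam et al., 2026) or apart from some key-only coordinates (DeepSeek-AI, 2024; Zadouri et al., 2025; Tripathi et al., 2026). We ask whether the two savings combine: how many slots does exact compilation need when keys are tied to values?

The existing construction cannot answer this question. It places values so that their convex hull meets one ray per query, and then solves for keys that produce the required weights. In a tied cache, placing a value already fixes its weight for every query.

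Tying creates an obstruction that the ray geometry does not detect. The inner product of one query with another query's output is an average logit, so it is a cross-entropy up to sign and normalization. A replacement must realize a table of cross-entropies on its own slots. A small alphabet cannot carry high entropy, and it cannot carry two nearby distributions with very different entropies.

This obstruction accounts for the entire count, up to a term linear in $n$. Among distributions with given entropies, those with one heavy point and a flat remainder minimize all pairwise cross-entropies simultaneously. Adding $n$ rarely attended slots then raises every cross-entropy to its target. The resulting cache has few distinct vectors, but one of them may have to be repeated many times.

- We give the exact tied count for one query, and for two queries on a whole memory. Neither count is bounded independently of the original length.
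- We prove the conditional tied slot law $\Gamma\le m^\star\le\Gamma+n+1$. The upper bound uses at most $n+2$ distinct vectors.
- We determine how much untying restores a length-independent count. A bias suffices, as do two generic key-only coordinates. One generic key-only coordinate does not.

## 2 RELATED WORK

Exact cache merging is the closest line of work. KeepKV merges entries losslessly for the current step (Tian et al., 2026). Anonymous (2026) introduces protected query sets, the ratio identity, the value rays, and the law $\min(k,n)$. We use that framework throughout. Its lower bounds hold for all positive weights and therefore apply here, but its upper bounds require separate keys.

Slot biases are used to preserve attention mass. Zweiger et al. (2026) note that the mass at the zero query equals the number of slots, and add biases for this reason. Kanwat (2026) folds such biases into the keys. Our lower bounds hold for nonzero, linearly independent queries, and they leave the mass free. Folding does not remove them, because changing a tied key also changes its value.

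Tied representations occur in modern Hopfield networks (Ramsauer et al., 2021) and in transformers with a shared key-value projection (Kayyam et al., 2026). Latent, grouped-tied, and grouped value attention add a separate positional key (DeepSeek-AI, 2024; Zadouri et al., 2025; Tripathi et al., 2026). For latent caches, Fan (2026) shows that exactness on an open set of queries needs as many slots as there are distinct rows. That result concerns infinitely many queries, whereas our obstructions use one or two.

Extremal entropy inequalities supply our main tool. The link between outputs and cross-entropies is standard exponential-family duality (Wainwright & Jordan, 2008). Reeb & Wolf (2015) minimize one relative entropy at a given entropy difference and alphabet size. Their extremizers have one heavy point and a flat remainder. We fix each entropy separately, so that a single distribution per query is extremal in every pair. This strengthening follows from Gibbs' inequality and a power-sum inequality of Sakai & Iwata (2016, Lemma 6), which we reprove with the strictness we need.

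Table 1 compares the slot formats.

**Table 1:** Exact slot counts for $n$ queries and $k$ entries. Conditions R1 to R3 appear in Section 3.3.

| Slot format | Condition | Count |
|---|---|---|
| Separate key and value (Anonymous, 2026) | R1 | at most $n$ |
| Fully tied | R1 to R3 | $\Gamma$ to $\Gamma+n+1$; can equal $k$ |
| Tied, one key-only coordinate | R1; three distinct key-only query coefficients | can equal $k$ |
| Tied, with a bias | R1 to R3 | at most $n+1$; attained for $n\ge5$ |
| Tied, two or more key-only coordinates | distinct key-only query directions | at most $n$ |

## 3 EXACT REPRESENTATIONS WITH TIED KEYS AND VALUES

### 3.1 Setting and cross-entropy identity

An entry stores a vector $v_i\in\mathbb R^d$ and a key-only part $\kappa_i\in\mathbb R^\rho$. Protected query $r\in\{1,\dots,n\}$ is a pair $(q_r,w_r)\in\mathbb R^d\times\mathbb R^\rho$ with visible index set $V_r$. Its weights and output are

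$$a_{ri}=\exp(q_r\cdot v_i+w_r\cdot\kappa_i),\qquad O_r=\frac{\sum_{i\in V_r}a_{ri}v_i}{\sum_{i\in V_r}a_{ri}}.\tag{1}$$

The softmax scale and any fixed linear map from values to keys are absorbed into $q_r$. The matrix $Q\in\mathbb R^{n\times d}$ has rows $q_r$. The cache is *fully tied* if $\rho=0$. It has a *bias* if all $w_r$ equal one nonzero vector. Sections 3 and 4 assume full tying unless stated otherwise.

A group $S$ of $k$ entries is visible to every protected query. The remaining visible entries form the *complement*, which stays unchanged and may depend on the query. We replace $S$ by $m\ge1$ slots of the same format, with stored vectors $c_j$ and weights $y_{rj}$. A replacement is *exact* if it preserves every $O_r$. The least size of an exact replacement is $m^\star\le k$.

The output $O_r$ is characterized by $\sum_{i\in V_r}a_{ri}(v_i-O_r)=0$. Cancelling the complement gives the ratio identity of Anonymous (2026, Theorem 1). A replacement is exact if and only if, for every $r$,

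$$\sum_{j=1}^m y_{rj}(c_j-O_r)=\Delta_r,\qquad \Delta_r=\sum_{i\in S}a_{ri}(v_i-O_r).\tag{2}$$

Define the replacement masses $z_r=\sum_jy_{rj}$ and distributions $p_{rj}=y_{rj}/z_r$. Equation 2 becomes

$$\sum_jp_{rj}c_j=x_r(z),\qquad x_r(z)=O_r+\Delta_r/z_r.\tag{3}$$

The *ray* of query $r$ is the set of points $x_r(z)$ with $z_r>0$. With an empty complement, $\Delta_r=0$ and the ray is $\{O_r\}$.

Write $H(p,p')=-\sum_jp_j\log p'_j$, $H(p)=H(p,p)$, and $D(p\|p')=H(p,p')-H(p)$. Logarithms are natural. A distribution is *positive* if it has no zero entry. Each mass vector $z\in\mathbb R^n_{>0}$ determines a table

$$X_{rt}(z)=\log z_t-q_t\cdot x_r(z).\tag{4}$$

**Theorem 1 (Cross-entropy identity).** *Every exact replacement with masses $z$ satisfies*

$$H(p_r,p_t)=X_{rt}(z)\qquad\text{for all }r,t.\tag{5}$$

*Conversely, let $Q$ have full row rank. Any linearly independent positive distributions on $m$ points that satisfy Equation 5 arise from an exact $m$-slot replacement with masses $z$. With a bias, both statements hold with Equation 5 replaced by $D(p_r\|p_t)=X_{rt}(z)-X_{rr}(z)$.*

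The stored vectors must solve two linear systems, one for the logits and one for the outputs. Equation 5 is their compatibility condition. Appendix A.1 gives the common solution.

### 3.2 From one query to the pairwise obstruction

With separate keys, one query never needs a second slot. The tied count depends on how far the group's logits lie below the average logit $q\cdot O$.

**Theorem 2 (Exact one-query count).** *Let $n=1$ and $\delta_i=q\cdot(O-v_i)$. Then*

$$m^\star=\max\Big\{1,\Big\lceil\sum_{i\in S}\delta_ie^{1-\delta_i}\Big\rceil\Big\}.\tag{6}$$

Every exact replacement conserves this sum, and one slot contributes at most one to it. In particular, a group whose logits all lie one unit below the average cannot lose any slot. Appendix A.2 proves both bounds.

Several queries require an extremal family of distributions. For $m\ge2$ and $0<a<1$, put

$$\sigma_m(a)=\Big(a,\frac{1-a}{m-1},\dots,\frac{1-a}{m-1}\Big),\qquad \lambda_m(a)=\log\frac{(m-1)a}{1-a}.$$

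Direct substitution gives

$$H(\sigma_m(b))-H(\sigma_m(a),\sigma_m(b))=(a-b)\lambda_m(b).\tag{7}$$

For each $h\in(0,\log m]$, exactly one $a\in[1/m,1)$ gives $H(\sigma_m(a))=h$. We call this distribution the *spike* of entropy $h$. Let $F_m(h,h')=H(s,s')$, where $s$ and $s'$ are the spikes of entropies $h$ and $h'$. The function $F_m$ is continuous, and $F_m(h,h)=h$.

**Lemma 3 (Spike symmetrization).** *Positive distributions $p,p'$ on $m\ge2$ points satisfy*

$$H(p,p')\ge F_m(H(p),H(p')).$$

*Moreover, $F_{m+1}(h,h')<F_m(h,h')$ for distinct $h,h'\in(0,\log m]$.*

Each spike depends only on its own entropy, so the lemma applies to all pairs at once. Appendix A.3 gives the proof. For two queries on a whole memory, it leads to an exact count.

**Theorem 4 (Exact two-query count).** *Let $n=2$, with empty complements, linearly independent queries, and $O_1\ne O_2$. Put*

$$J=(q_1-q_2)\cdot(O_1-O_2),\qquad G=\max\{q_1\cdot(O_2-O_1),\ q_2\cdot(O_1-O_2)\}.$$

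*Then $m^\star$ is the least $m\ge2$ for which some $0<b<a<1$ satisfy*

$$(a-b)\log\frac{a(1-b)}{b(1-a)}=J,\qquad (a-b)\lambda_m(b)\ge G.\tag{8}$$

If each query scores its own output at least as highly as the other output, then $G\le0$ and two slots suffice. In general, $m^\star\ge e^G$. Appendix A.4 proves these statements.

### 3.3 Conditional tied slot law

The general law uses the following conditions, for $n\ge2$.

- **R1.** The matrix $Q$ has full row rank.
- **R2.** The rays are pairwise disjoint.
- **R3.** The matrix $N=\big[(O_r-O_n)\cdot(q_t-q_n)\big]_{r,t<n}$ is nonsingular.

Condition R1 is the query-rank condition of Anonymous (2026). Condition R2 is that paper's two-query certificate, applied to every pair. Condition R3 affects only the additive term below.

Let $\Gamma$ be the least integer $m\ge2$ for which some $z\in\mathbb R^n_{>0}$ makes $X=X(z)$ satisfy

$$0<X_{rr}\le\log m,\qquad X_{rt}>X_{rr},\qquad X_{rt}\ge F_m(X_{rr},X_{tt})\qquad\text{for all }r\ne t.\tag{9}$$

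This system has one unknown mass per query. Each inequality involves at most two queries, and none involves an unknown slot.

**Theorem 5 (Conditional tied slot law).** *Under R1 and R2,*

$$\Gamma\le m^\star\le\Gamma+2n+1.$$

*If R3 also holds, then*

$$\Gamma\le m^\star\le\Gamma+n+1,\tag{10}$$

*and some exact replacement of size $\Gamma+n+1$ has at most $n+2$ distinct vectors. For every $n\ge2$, some instance satisfying R1 to R3 has $m^\star=\Gamma+n-2$.*

The lower bound combines Theorem 1 with Lemma 3. The upper bound starts from spikes on $\Gamma+1$ points, whose off-diagonal cross-entropies are all too small. For each $t$, we add a slot to which query $t$ gives probability $e^{-1/\eta}$. If another query $r$ gives that slot probability $\eta E$, then $H(p_r,p_t)$ gains $E$, while all other effects vanish with $\eta$. One slot therefore adjusts a whole column of the table. Appendices A.5 and A.6 make the construction exact.

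**Corollary 6 (Pairs determine the mass-preserving count).** *Assume R1 and R2, and require the replacement to preserve the group masses as well as the outputs. The minimum count for all $n$ queries exceeds the largest count for a pair of queries by at most $2n+1$.*

## 4 WHOLE PREFIX COMPILATION

The first step of a protected trace already makes the tied count depend on the prefix. Let $S$ be an $L$-slot prefix. At the first decode position, the complement is the single appended token. Fix one query at that position. Let $\pi$ be its attention share on the appended token, and let $h$ be the entropy of its attention normalized over the prefix.

**Corollary 7 (Entropy cost of a tied prefix).** *Put $\xi=(1-\pi)\big(h+\log\frac{\pi}{1-\pi}\big)$. The exact count for this query is*

$$\max\{1,\lceil\xi e^{1+\xi}\rceil\}.\tag{11}$$

*If $0\le\varepsilon<\xi$, every replacement whose output $O'$ satisfies $|q\cdot(O'-O)|\le\varepsilon$ has at least $(\xi-\varepsilon)e^{1+\xi-\varepsilon}$ slots.*

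Equation 11 is a lower bound for every protected window that contains this query. Suppose the prefix is diffuse, so that $h=\log L-O(1)$. The count is then $\Theta(L^{1-\pi}\log L)$ for fixed $\pi$, and $\Theta(L)$ when $\pi=\Theta(1/\log L)$.

For example, take equal logits on 524 prefix slots and $\pi=0.1$. Separate keys and values need one slot, while tied slots need 386. Allowing $\varepsilon=0.1$ still requires at least 340. Appendix A.2 proves the corollary.

## 5 PARTIALLY TIED CACHES

Key-only coordinates can change a slot's weights without changing its value. Their effect depends on the directions of the vectors $w_r$.

**Theorem 8 (Untying threshold).**

1. *Suppose $q_1,q_2$ are linearly independent and $w_2=\tau w_1$ with $0\le\tau<1$. For every $k$, a nonempty open set of $k$-entry memories with empty complements has $m^\star=k$.*
2. *Suppose the cache has a bias. Then $m^\star\le2n+1$ under R1 and R2, and $m^\star\le n+1$ under R1 to R3. The second bound is attained for every $n\ge5$.*
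3. *Suppose the $w_r$ are nonzero and the directions $w_r/\|w_r\|$ are distinct. Then $m^\star\le n$, with no condition on $Q$.*

Part 1 includes fully tied caches. It also covers $\rho=1$ under R1 whenever the $w_r$ take three distinct values, because one of these values is zero or two have the same sign. Part 3 holds generically for $\rho\ge2$. For generic queries with $3\le n\le d$, the count is therefore bounded independently of $k$ exactly when $\rho\ge2$.

Part 3 also recovers the untied law. Suppose that, for some $\min(k,n)$ queries, the vectors $(O_r,1)$ and $(\Delta_r,0)$ are jointly linearly independent. This is the ray-rank condition of Anonymous (2026, Theorem 5). It makes their ray points affinely independent, so Equation 3 gives $m^\star=\min(k,n)$. Appendices A.7 to A.9 prove the three parts.

## 6 DISCUSSION

Tying halves the width of a slot but can increase the compiled size without bound. The additional slots carry multiplicity rather than new content, since Theorem 5 needs only $n+2$ distinct vectors. A kernel that accepts one repetition count could store that cache in $(n+2)d$ scalars and one integer. Designs with a separate positional key avoid the obstruction whenever the protected positional queries have distinct directions.

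The guarantees concern Equation 1 and equality of outputs in the stored space. If a model projects that output to a smaller head dimension, the upper bounds still apply, while the lower bounds need not. Soft capping, normalization between value and key, and position-dependent maps on the tied coordinates are outside the model.

The constructions use exact arithmetic and unrestricted norms. Their rare slots have logits of order $-1/\eta$, and we report no finite-precision or model experiments. For general $n$, we do not locate $m^\star$ within the interval in Equation 10, and we do not claim an efficient algorithm for $\Gamma$.

## 7 CONCLUSION

With tied keys and values, exact compilation is governed by the alphabet size needed to realize a cross-entropy table. Under the stated conditions, two-query inequalities determine that size up to an additive term linear in the number of queries. The size can equal the original cache length. A bias or two generic key-only coordinates restore a count that depends only on the number of protected queries.

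## A COMPLETE PROOFS

### A.1 Proof of the cross-entropy identity

*Proof of Theorem 1.* A fully tied slot satisfies $-\log p_{tj}=\log z_t-q_t\cdot c_j$. Averaging with respect to $p_r$ and applying Equation 3 gives Equation 5.

For the converse, let $P\in\mathbb R^{n\times m}$ have rows $p_r$, let $U\in\mathbb R^{n\times d}$ have rows $x_r(z)$, and put $\Lambda_{tj}=\log(z_tp_{tj})$. Equation 5 states that $P\Lambda^\top=UQ^\top$. Set $R=(QQ^\top)^{-1}Q$ and

$$C=\Lambda^\top R+P^\top(PP^\top)^{-1}U(I-Q^\top R).\tag{12}$$

Since $RQ^\top=I$, we obtain

$$CQ^\top=\Lambda^\top,\qquad PC=UQ^\top R+U(I-Q^\top R)=U.$$

The rows of $C$ therefore have weights $z_tp_{tj}$ and satisfy Equation 3. Equal columns of $P$ give equal rows of $C$.

With a bias, slot $j$ has an arbitrary logit offset $\beta_j=w_1\cdot\kappa_j$. The same average gives $H(p_r,p_t)=X_{rt}-(P\beta)_r$. Subtracting the case $t=r$ gives the stated divergence. Conversely, suppose the divergences match. Solve $(P\beta)_r=X_{rr}-H(p_r)$, which is possible because $P$ has full row rank. Replace $\Lambda_{tj}$ by $\log(z_tp_{tj})-\beta_j$. Then $P\Lambda^\top=UQ^\top$ again, and Equation 12 applies. □

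### A.2 One query and the whole prefix bound

*Proof of Theorem 2.* Let $B=\sum_{i\in S}\delta_ie^{1-\delta_i}$, so that $B=-e^{1-q\cdot O}\,q\cdot\Delta$. For an exact replacement, put $\delta'_j=q\cdot(O-c_j)$. Taking the inner product of Equation 2 with $q$ gives

$$\sum_{j=1}^m\delta'_je^{1-\delta'_j}=B.$$

The function $\delta\mapsto\delta e^{1-\delta}$ has range $(-\infty,1]$. Hence $m\ge B$.

Conversely, let $m\ge\max(1,B)$ and choose $\delta$ with $\delta e^{1-\delta}=B/m$. Put $y=e^{q\cdot O-\delta}$ and $c=O+\Delta/(my)$. Then

$$q\cdot(O-c)=(B/m)e^{\delta-1}=\delta,$$

so the tied weight of $c$ is $y$. Thus $m$ copies of $c$ satisfy Equation 2. □

*Proof of Corollary 7.* Let $v_0$ be the appended entry and $z$ the original prefix mass. The average prefix logit is $\log z-h$, and $q\cdot v_0-\log z=\log\frac\pi{1-\pi}$. Hence $q\cdot(v_0-O)=\xi$.

The terms $\delta_ie^{1-\delta_i}$ sum to zero over all visible entries. The prefix sum is therefore $\xi e^{1+\xi}$, which proves Equation 11.

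Apply the same identity to a replaced cache with $m$ prefix slots and output $O'$. It gives $m\ge\xi'e^{1+\xi'}$, where $\xi'=q\cdot(v_0-O')\ge\xi-\varepsilon$. The function $\xi e^{1+\xi}$ increases for $\xi>0$. □

### A.3 Spike symmetrization

*Proof of Lemma 3.* We first prove the power-sum inequality of Sakai & Iwata (2016). Let $p'$ be a distribution on $m$ points, possibly with zeros, and suppose $0<H(p')<\log m$. Let $s'=(A,u,\dots,u)$ be the spike of the same entropy, so $A>u>0$. We claim that for every $\theta>0$,

$$\sum_j(p'_j)^\theta\le\sum_j(s'_j)^\theta,\tag{13}$$

with strict inequality if $\theta\ne1$ and $p'$ has a zero entry.

Every entry of $p'$ is at most $A$. Indeed, an entry $a>A$ would give $H(p')\le H(\sigma_m(a))<H(s')$. For $\theta\ne1$, choose constants such that

$$f(x)=x^\theta-\alpha_0-\alpha_1x-\alpha_2x\log x$$

satisfies $f(u)=f'(u)=f(A)=0$. Strict convexity of $x\log x$ makes this linear system solvable. Rolle's theorem gives $\zeta\in(u,A)$ with $f''(\zeta)=0$. Moreover,

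$$(xf''(x))'=\theta(\theta-1)^2x^{\theta-2}>0.$$

Thus $f$ is strictly concave on $[0,\zeta]$ and convex on $[\zeta,A]$. On the first interval, its double zero at $u$ gives $f\le0$ and $f(0)<0$. On the second, both endpoint values are nonpositive, so again $f\le0$. Consequently,

$$\sum_jf(p'_j)\le0=\sum_jf(s'_j).$$

The three subtracted terms of $f$ have the same sums over $p'$ and $s'$. This proves Equation 13 and its strict case.

Now let $p$ have support inside that of $p'$, with $0<H(p)<\log m$. Let $s=\sigma_m(a)$ be the spike of entropy $H(p)$. For $\theta=\lambda_m(a)/\lambda_m(A)>0$, the distribution $s$ is proportional to $(s')^\theta$. The divergence from $p$ to the normalization of $(p')^\theta$ is nonnegative, so

$$\theta H(p,p')\ge H(p)-\log\sum_j(p'_j)^\theta\ge H(s)-\log\sum_j(s'_j)^\theta=\theta H(s,s').$$

This proves the first assertion for nonuniform distributions. Continuity covers the uniform cases.

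For the second assertion, append a zero to the $m$-point spikes of entropies $h\ne h'$. Apply the preceding argument on $m+1$ points. Both entropies are below $\log(m+1)$, and $\theta\ne1$. Equation 13 is therefore strict, which gives $F_m(h,h')>F_{m+1}(h,h')$. □

### A.4 Exact count for two queries

*Proof of Theorem 4.* Put $G_1=q_1\cdot(O_2-O_1)$ and $G_2=q_2\cdot(O_1-O_2)$. Label the queries so that $G=G_2$. Since $G_1+G_2=-J$, we have $G\ge-J/2$.

The complements are empty, so changing $z_t$ adds an arbitrary constant to column $t$ of $X$. Equation 5 therefore holds for some $z$ exactly when

$$H(p_1)-H(p_2,p_1)=G_1,\qquad H(p_2)-H(p_1,p_2)=G_2.\tag{14}$$

In an exact replacement, distinct outputs force $p_1\ne p_2$. Hence $m\ge2$ and $J=D(p_1\|p_2)+D(p_2\|p_1)>0$. Equation 14 also gives $G\le H(p_2)\le\log m$.

For fixed $b$, the left side of the equality in Equation 8 increases strictly from zero to infinity on $a\in(b,1)$. It thus defines a continuous solution $a(b)$. Also $a(b)\to0$ as $b\to0$, because that expression diverges for every fixed $a$.

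Suppose an exact $m$-slot replacement exists. If $G\le0$, then $b=1/2$ and $a=a(b)$ satisfy Equation 8, and they do so for every $m\ge2$. Otherwise, let $\sigma_m(a)$ and $\sigma_m(b)$ be the spikes of entropies $H(p_1)$ and $H(p_2)$. Lemma 3 and Equation 7 give

$$G_1\le(b-a)\lambda_m(a),\qquad G_2\le(a-b)\lambda_m(b).$$

Since $\lambda_m(b)\ge0$ and $G_2>0$, we have $a>b$. Adding the inequalities gives $(a-b)(\lambda_m(a)-\lambda_m(b))\le J$, so $a\le a(b)$. The pair $(a(b),b)$ then satisfies Equation 8.

Conversely, suppose Equation 8 is feasible. The continuous function

$$\varphi(b)=(a(b)-b)\lambda_m(b)=-J+(a(b)-b)\lambda_m(a(b))$$

takes a value at least $G$. As $b\to0$, it tends to $-J<G$, because $a|\lambda_m(a)|\to0$ as $a\to0$. Choose $b$ with $\varphi(b)=G$. Then $p_1=\sigma_m(a(b))$ and $p_2=\sigma_m(b)$ satisfy Equation 14. They are distinct distributions and hence linearly independent. Theorem 1 supplies the replacement. □

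### A.5 Rare slots and linear independence

**Lemma 9 (Rare-slot completion).**

1. *Let $\ell\ge2$. Suppose $0<X_{rr}<\log\ell$ and $X_{rt}>F_\ell(X_{rr},X_{tt})$ for all $r\ne t$. Then some positive distributions on $\ell+n$ points satisfy $H(p_r,p_t)=X_{rt}$ for all $r,t$. Their probability matrix has $\ell-1$ equal columns.*
2. *Every $n\times n$ matrix with zero diagonal and positive off-diagonal entries is the table $D(p_r\|p_t)$ of positive distributions on $n+1$ points.*

*In both cases, $n$ further points suffice to make the distributions linearly independent.*

*Proof.* For part 1, choose a closed ball $K$ of matrices centered at $X$ on which the strict inequalities persist. For $Y\in K$ and $r\ne t$, put

$$E_{rt}(Y)=Y_{rt}-F_\ell(Y_{rr},Y_{tt}).$$

By compactness, these numbers are bounded above and away from zero. The same holds for the entries of the spikes of entropies $Y_{rr}$.

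Use $\ell$ base points and $n$ rare points. For small $\eta>0$, let $p_r$ assign $e^{-1/\eta}$ to rare point $r$ and $\eta E_{rt}(Y)$ to each rare point $t\ne r$. Spread the remaining mass over the base points in proportion to the spike of entropy $Y_{rr}$. Let $\Phi_\eta(Y)$ be the resulting cross-entropy table. It is continuous in $Y$.

The contributions to entry $(r,t)$ are as follows, uniformly on $K$.

- The base points contribute $F_\ell(Y_{rr},Y_{tt})+O(\eta)$.
- Rare point $t$ contributes $E_{rt}(Y)$ if $r\ne t$, and $e^{-1/\eta}/\eta$ if $r=t$.
- Every other rare point contributes $O(\eta\log(1/\eta))$.

Hence $\Phi_\eta(Y)\to Y$ uniformly. For small $\eta$, the map $Y\mapsto X+Y-\Phi_\eta(Y)$ sends $K$ into itself. Brouwer's fixed-point theorem gives $Y$ with $\Phi_\eta(Y)=X$.

For part 2, use one base point. Let $Y$ range over a small closed ball of zero-diagonal matrices centered at the target, and take $E_{rt}(Y)=Y_{rt}$. The same estimates give $H(p_r)\to0$ and $D(p_r\|p_t)\to Y_{rt}$ uniformly. Apply the fixed-point argument to the divergence table.

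For the last assertion, include $n$ further points whose probability block is $\eta(I+\mathbf1\mathbf1^\top)$. They change the tables by $O(\eta\log(1/\eta))$, so both arguments still apply. This block is nonsingular. □

**Lemma 10 (Automatic independence).** *Under R3, a dense set of mass vectors $z$ has the following property. If positive distributions are such that $H(p_r,p_t)-X_{rt}(z)$ depends only on $r$, then they are linearly independent.*

*Proof.* Let $N(z)=[(x_r(z)-x_n(z))\cdot(q_t-q_n)]_{r,t<n}$. Its determinant is a polynomial in $1/z_1,\dots,1/z_n$ with constant term $\det N\ne0$. It is therefore nonzero on a dense set.

Fix such a $z$ and suppose $\sum_r\mu_rp_r=0$. Summing coordinates gives $\sum_r\mu_r=0$. Cross-entropy is linear in its first argument, so for every $t<n$,

$$0=\sum_r\mu_r\big(H(p_r,p_n)-H(p_r,p_t)\big)=\sum_r\mu_r\,x_r(z)\cdot(q_t-q_n)=\sum_{r<n}\mu_rN_{rt}(z).$$

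Thus $\mu=0$. □

### A.6 Proof of the tied slot law

*Proof of Theorem 5.* Consider an exact $m$-slot replacement. By R2 and Equation 3, its distributions are pairwise distinct, so $m\ge2$. Their entropies lie in $(0,\log m]$, and their pairwise divergences are positive. Theorem 1 and Lemma 3 give Equation 9. Hence $\Gamma\le m^\star$, and in particular $\Gamma$ is finite.

For the upper bounds, take $z$ satisfying Equation 9 at $m=\Gamma$, and put $\ell=\Gamma+1$. Then $0<X_{rr}<\log\ell$. If $X_{rr}\ne X_{tt}$, Lemma 3 gives

$$X_{rt}\ge F_\Gamma(X_{rr},X_{tt})>F_\ell(X_{rr},X_{tt}).$$

If $r\ne t$ and $X_{rr}=X_{tt}$, then $X_{rt}>X_{rr}=F_\ell(X_{rr},X_{tt})$. Lemma 9 therefore realizes $X(z)$ by linearly independent distributions on $\ell+2n$ points. Theorem 1 converts them into an exact replacement.

Suppose R3 also holds. The strict inequalities persist near $z$, so we may move $z$ into the dense set of Lemma 10. The realization on $\ell+n$ points is then already linearly independent. Its $\ell-1$ equal columns give equal vectors in Equation 12. This leaves at most $n+2$ distinct vectors.

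For sharpness, take $d=k=n$, empty complements, and $q_r=v_r=\mathbf e_r$, the standard basis vectors. Then

$$O_r=\frac{\mathbf1+(e-1)\mathbf e_r}{n-1+e}.$$

These outputs are affinely independent, so $m^\star=n$. Conditions R1 and R2 hold, and $N$ is a positive multiple of the Gram matrix of the independent vectors $\mathbf e_r-\mathbf e_n$. Choose $z$ so that every $X_{tt}=\log2$. For $r\ne t$, we get $X_{rt}=\log2+q_t\cdot(O_t-O_r)>\log2$. Hence $\Gamma=2$. □

*Proof of Corollary 6.* Fix $z$ at the original masses, and let $m$ be the largest pair count. Each pair satisfies Equation 9 at its own count. By the monotonicity in Lemma 3, all pairs satisfy it at $m$. The construction with $m+1+2n$ slots leaves $z$ unchanged. □

### A.7 Two queries can require every slot

*Proof of Theorem 8, part 1.* Additional queries cannot lower the count, so consider only the first two. Put $W=(q_2-\tau q_1)\cdot(O_1-O_2)$. In any memory with stored vectors $c_j$, the key-only terms cancel from

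$$\log p_{2j}-\tau\log p_{1j}=(q_2-\tau q_1)\cdot c_j+\text{constant}.$$

Multiplying by $p_{1j}-p_{2j}$ and summing gives

$$W=H(p_2)-H(p_1,p_2)+\tau\big(H(p_1)-H(p_2,p_1)\big).\tag{15}$$

Let $\Psi_m$ be the supremum of the right side over positive distributions on $m$ points. Then $\Psi_1=0$. For $m\ge2$, Lemma 3 and Equation 7 give

$$\Psi_m=\sup_{1/m\le a,b<1}(a-b)\big(\lambda_m(b)-\tau\lambda_m(a)\big).$$

The expression is nonpositive for $a\le b$. It is positive when $b>1/m$ and $a$ is slightly larger than $b$. For $a>b$, it is at most

$$(a-b)\log\frac{m-1}{a-b},$$

which is bounded and tends to zero with $a-b$. Thus $0<\Psi_m<\infty$, and some maximizing sequence keeps $a-b$ above a positive constant. Replacing $m$ by $m+1$ increases the expression by $(1-\tau)(a-b)\log\frac m{m-1}$. Therefore $\Psi_m$ is strictly increasing in $m$.

For $k\ge2$, choose positive distributions on $k$ points for which Equation 15 exceeds $\Psi_{k-1}$. Realize them by taking $\kappa_i=0$ and solving $q_r\cdot v_i=\log p_{ri}$ for $r=1,2$. The condition $W>\Psi_{k-1}$ is open in the entries. Every exact replacement preserves $W$ and therefore needs $k$ slots. The case $k=1$ is immediate. □

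### A.8 Slot count with a bias

*Proof of Theorem 8, part 2.* The original group is an exact replacement of itself. By R2 and Theorem 1, its masses satisfy $X_{rt}(z)-X_{rr}(z)>0$ for $r\ne t$. Lemma 9 realizes these divergences by linearly independent distributions on $2n+1$ points. Under R3, first move $z$ slightly into the dense set of Lemma 10. The realization on $n+1$ points is then linearly independent. Theorem 1 gives both upper bounds.

For sharpness, let $n\ge5$ and read indices cyclically. Let $M$ have zero diagonal, $M_{r,r+1}=1$, and all other entries equal to $\varepsilon>0$. By Lemma 9, $M$ is the divergence table of positive distributions $p^0_r$ on $n+1$ points. Take $q_r=\mathbf e_r$ and $v_i=(\log p^0_{ri})_r$, with zero biases and empty complements. Then $q_t\cdot O_r=-H(p^0_r)-M_{rt}$.

This instance satisfies R1 to R3 for small $\varepsilon$. If $N$ were singular, some $\mu\ne0$ with $\sum_r\mu_r=0$ would make $\mu^\top M$ a constant vector. Since $M$ has constant row sums, that constant would be zero. This is impossible when $M$ is close to a permutation matrix. Nonsingularity of $N$ also makes the outputs distinct.

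Suppose that exact replacements with $m\le n$ slots exist along a sequence $\varepsilon\to0$. Pass to a subsequence with fixed $m$. By Theorem 1,

$$D(p_r\|p_t)=M_{rt}+\log(z_t/z_r).$$

If $r$ and $t$ are not neighbors on the cycle, nonnegativity in both directions gives $|\log(z_t/z_r)|\le\varepsilon$. The graph of non-neighbors is connected for $n\ge5$. Hence $D(p_r\|p_{r+1})\to1$, and all other divergences tend to zero. By Pinsker's inequality and the same connectivity, all $p_r$ converge along a subsequence to one distribution $\bar p$.

Write $D(p_r\|p_t)=\sum_j\psi(p_{rj},p_{tj})$, where $\psi(x,y)=x\log(x/y)-x+y\ge0$. Along a further subsequence, each $r$ has a fixed index $j=j(r)$ with

$$\psi(p_{rj},p_{r+1,j})\ge1/(2n).$$

This forces $\bar p_j=0$, since a common positive limit would make the left side tend to zero. Consequently, for every query $u$,

$$\psi(p_{uj},p_{r+1,j})=p_{uj}\log(1/p_{r+1,j})+o(1).$$

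The left side stays above $1/(2n)$ for $u=r$ and tends to zero for $u\ne r$. Thus $p_{uj}/p_{rj}\to0$ for every $u\ne r$, so the indices $j(r)$ are distinct. The distribution $\bar p$ then has $n$ zero entries on at most $n$ points, a contradiction. Hence $m^\star=n+1$ for all small $\varepsilon$. □

### A.9 Distinct key-only directions

*Proof of Theorem 8, part 3.* We use the familiar sharp-retrieval limit of softmax (Ramsauer et al., 2021) and remove its error by a fixed point. Take $n$ slots with $\kappa_j=s\,w_j/\|w_j\|$ for a large $s>0$. Equation 2 is equivalent to

$$c_r=O_r+\frac{\Delta_r}{y_{rr}}-\sum_{j\ne r}\frac{y_{rj}}{y_{rr}}(c_j-O_r),\qquad r=1,\dots,n,\tag{16}$$

where $y_{rj}=\exp(q_r\cdot c_j+s\,w_r\cdot w_j/\|w_j\|)$.

Restrict each $c_j$ to the closed unit ball about $O_j$. Distinct directions give $w_r\cdot w_j/\|w_j\|<\|w_r\|$ for $j\ne r$. Since $\|w_r\|>0$, both $1/y_{rr}$ and $y_{rj}/y_{rr}$ tend to zero uniformly as $s\to\infty$. For large $s$, the right side of Equation 16 maps the product of these balls continuously into itself. Brouwer's theorem gives an exact $n$-slot replacement. □
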